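# Sampling Noise Keeps Variational Change Point Detection from Merging a Regime Split in Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational time-varying hidden Markov model is started with too many change points, and the redundant ones are expected to merge with true ones. We show that this fails in a strong sense. We consider independent Gaussian data of fixed dimension, finitely many distinct regimes of length of order $N$, and fixed uniform transition matrices. Suppose that each regime initially contains one or two whole blocks, and that blocks straddling a true change satisfy a non-degeneracy condition. If the initial blocks have length of order $N$, then with probability at least $1-C\varepsilon^\gamma$ every cut that splits a regime keeps all but $C\varepsilon^\gamma$ of its variational mass at distance at least $\varepsilon N$ from the true change points. This holds simultaneously for all iterations and all such initializations. In dimension at least two, the iterates remain below the optimal evidence lower bound by at least order $\ln N$. For any fixed number of blocks, with fixed or learned transition matrices, and a start that contains the true change points, we prove that failure has probability bounded away from zero.

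## Introduction

The time-varying hidden Markov model (TV-HMM) of [1] treats change point locations as a Markov chain and fits them by variational message passing. Its consistency theorem asserts that the variational law of each redundant change point concentrates on a true one. The proof assumes that an interval $[m,n]\subseteq[0,T]$ contains $O(N^{(n-m)/T})$ of the $N$ observations. No sampling design has this property, since each half of $[0,T]$ would contain $O(\sqrt N)$ observations. We ask whether the conclusion can be recovered under ordinary sampling, perhaps with more iterations or with restarts.

A heuristic suggests that it can. A block with $n$ observations and $d$ parameters pays about $d/(2n)$ per observation for its parameter uncertainty. If noise is ignored, a short redundant block next has length about $2n/d$. For $d>2$ it should therefore vanish in $O(\ln N)$ iterations.

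However, a block that shrinks onto a true change point must pass through every length scale. At some scale, the noise next to that point resembles a small real change. We construct a noise pattern that the iteration can neither cross nor jump over, and we show that it occurs with high probability. Our contributions are as follows.

- **A lower bound for all iterations and starts (Theorem 1).** With fixed transition matrices and at most two whole blocks per regime, redundant change points stay at a distance of the largest possible order, $N$, when the initial blocks have that order. For pure noise and one fitted change point, with probability tending to one, all but polylogarithmically many starting positions fail.
- **Consequences in the same setting (Corollaries 1 and 2).** Once the marginal modes stabilize, they overestimate the number of change points. In dimension at least two, merging would raise the objective by a diverging amount.
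- **More blocks and learned transitions (Theorem 2).** From a start that contains the true change points, with probability bounded below, no block is ever removed.

## A Preliminary

### A.1 Related Results

**Overfitted mixtures:** Rousseau and Mengersen [2] show that suitable priors make the posterior empty redundant components. Wang and Yang [3] and Pham, Le and Ho [4] obtain the variational counterpart and its limit laws. These variational results concern global or near-global maximizers, whereas ours concern the iterates.

**Variational change point detection:** Cappello and Madrid Padilla [5] and Berlind, Cappello and Madrid Padilla [6] prove localization rates for a single change. They fit several changes by coordinate ascent in a different, modular model.

**Local optima of EM:** Jin et al. [7] construct bad local maxima of the population likelihood of Gaussian mixtures. Closest in spirit is [8, Theorem 4.3], where sampling noise turns one particular stationary point of a mixture likelihood into a local maximum, with limiting probability at most $1/2$. Our obstruction is also created by noise, but its probability tends to one and it controls entire trajectories. Hughes, Stephenson and Sudderth [9] use merge and delete moves to escape local optima in variational HMMs. Corollary 2 quantifies the benefit of such a move.

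**Fluctuations across scales:** Iterated-logarithm effects are classical in change point testing [10]. Lemma 3 is a quantitative form of the classical idea that a rescaled random walk returns to prescribed shapes [11]. Our contribution is to turn one such shape into an invariant set of the algorithm.

### A.2 Variational Inference

The model has $M$ ordered change points $0=t_0\le t_1\le\dots\le t_M\le t_{M+1}=N$. Its $j$th *block* is the integer interval $(t_{j-1},t_j]$, which may be empty. Observations in that block are modelled as $\mathcal N(u_j,\Lambda_j^{-1})$ in $\mathbb R^D$. The priors are independent, with $u_j\sim\mathcal N(0,\beta^{-1}I)$ and $\Lambda_j\sim\mathcal W(\nu_0,V_0)$. Uniform transition rows give the location prior
$$\pi(t)=\prod_{j=1}^{M}\frac1{N-t_{j-1}+1}.$$

The variational family is $Q(t)\prod_jq_j(u_j)q_j(\Lambda_j)$. Define the block scores and the total score by
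$$f_j(y)=\mathbb E_{q_j}\ln\mathcal N(y\mid u_j,\Lambda_j^{-1}),\qquad H(t)=\sum_j\sum_{t_{j-1}<i\le t_j}f_j(y_i).$$
The evidence lower bound (ELBO) is
$$\mathcal L(Q,q)=\mathbb E_QH-\mathrm{KL}(Q\|\pi)-\sum_j\mathrm{KL}(q_j\|\mathrm{prior}).$$

## B Normal Mean-Variance Shift Model

### B.1 Updating Formulas

We use the coordinate ascent updates of [1, Appendix B], written so that each observation belongs to exactly one block.

**Parameter step.** For each block, let $w_i=Q(i\in\text{block})$ and $n=\sum_iw_i$. From the incoming value of $\bar\Lambda=\mathbb E_q\Lambda$, compute in order
$$\begin{gathered}\Omega=\beta I+n\bar\Lambda,\qquad m=\Omega^{-1}\bar\Lambda\sum_iw_iy_i,\qquad \nu=\nu_0+n,\\ V^{-1}=V_0^{-1}+\sum_iw_i\big[(y_i-m)(y_i-m)^\top+\Omega^{-1}\big],\qquad\bar\Lambda=\nu V.\end{gathered}\tag{1}$$
Set $q(u)=\mathcal N(m,\Omega^{-1})$ and $q(\Lambda)=\mathcal W(\nu,V)$. One pass or several may be made.

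**Location step.** Set $Q(t)\propto\pi(t)e^{H(t)}$. The forward and backward messages compute this law.

A *start* is a partition $\tau$, with $Q^{(0)}=\delta_\tau$ and $\bar\Lambda=I$ in every block. Iteration $s\ge1$ computes $q^{(s)}$ and $H_s$ from $Q^{(s-1)}$, and then computes $Q^{(s)}$.

### B.2 Assumptions and Main Results

Let $\phi(y)=(y,\operatorname{vech}yy^\top)\in\mathbb R^d$, where $d=D(D+3)/2\ge2$.

**A1:** The observations are independent. The true change points are $0=T_0<\dots<T_{K+1}=N$, with $K\ge0$. The *regimes* $R_k=(T_{k-1},T_k]$ have pairwise distinct non-degenerate Gaussian laws, with $\mu_k=\mathbb E\phi(y_i)$ on $R_k$. These laws, $D$, $K$, the hyperparameters and a number $\lambda\in(0,1)$ are fixed.

**A2:** There is one observation per time index, and $|R_k|\ge\lambda N$.

**A3:** The start is *$b$-admissible*, in the following sense.

- Every block has length at least $b$.
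- Every regime contains one or two whole blocks, called its *pure* blocks.
- Every other block, called a *junction* block, is at most $1/\lambda$ times as long as each adjacent block. The average of $\mathbb E\phi(y_i)$ over it is at distance at least $\lambda$ from every $\mu_k$.

**A4:** The prior $\pi$ is held fixed, as in assumption A4 of [1].

A junction block straddles exactly one true change point. Blocks keep their initial labels throughout. If regime $k$ has two pure blocks, we call the fitted change point between them *redundant* and denote it by $\sigma_k$. Let $J$ be the number of redundant change points.

**Theorem 1.** *Under A1, A2 and A4 there are $C,\gamma>0$, depending only on the fixed quantities in A1, such that the following holds for all large $N$. Let $(\ln N)^{150}\le b\le N$ and $1/b\le\varepsilon\le1$. With probability at least $1-C\varepsilon^\gamma$, simultaneously for every $b$-admissible start, every $s\ge1$ and every redundant $\sigma_k$,*
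$$Q^{(s)}\big(T_{k-1}+\varepsilon b<\sigma_k<T_k-\varepsilon b\big)\ge1-C\varepsilon^\gamma .$$
*On the same event, with $Q^{(s)}$-probability at least $1-N^{-4}$, every other fitted change point lies within $b^{1/4}$ of the true change point that it borders.*

For $K=0$ and $M=1$, take $b=(\ln N)^{150}$ and $\varepsilon=1/\ln N$. With probability tending to one, every start at least $b$ from both ends fails forever. We have not optimized the exponent $150$.

**Corollary 1.** *In the setting of Theorem 1, let $b=\lambda N$ and $a_N=o(N)$. With probability tending to one, the following holds for all admissible starts and all $s\ge1$. No redundant $\sigma_k$ has a marginal mode outside $(T_{k-1}+a_N,T_k-a_N)$ at both iterations $s$ and $s+1$. In particular, if the marginal modes agree at two consecutive iterations, they give at least $K+J$ distinct interior change points.*

**Corollary 2.** *In the setting of Theorem 1, let $b=\lambda N$ and $\delta>0$. For large $N$, with probability at least $1-\delta$, all admissible starts and all $s\ge1$ satisfy*
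$$\sup\mathcal L-\mathcal L(Q^{(s)},q^{(s)})\ge J\,\frac{(D-1)(D+4)}4\,\ln N-C_\delta .$$

To allow learned transitions, take $\zeta\in[0,1]$ and for $s\ge2$ replace the location step by
$$Q^{(s)}\propto\pi^{1-\zeta}\,(Q^{(s-1)})^{\zeta}\,e^{H_s}.\tag{2}$$
The case $\zeta=0$ is A4. The case $\zeta=1$ is the exact M-step over unrestricted transition matrices, because $Q^{(s-1)}$ is itself a Markov chain.

**Theorem 2.** *Assume A1 and A2, and fix any $M$ and $\delta>0$. Let $\tau$ be a deterministic start that contains all true change points and whose blocks have length at least $\lambda N$. There is $c>0$ such that, for large $N$, with probability at least $c$,*
$$Q^{(s)}\big(\max_j|t_j-\tau_j|\le\delta N\big)\ge1-\delta\qquad\text{for all }s\ge1\text{ and }\zeta\in[0,1].$$

## C Proof of Theorem 1

Put $L=\ln N$. We will choose a large constant $A\ge1$, then a small constant $\eta\le\lambda/2$, and finally take $N$ large. The constants $C,c$ and those in $O(\cdot)$ do not depend on $A$ or $\eta$, except in Lemma 3 and the final probability bound. All $o(1)$ terms are uniform over starts and iterations. Note that A3 forces $M\le3K+1$.

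### C.1 Block Scores

Write Gaussian densities as $\ln\mathcal N_\vartheta(y)=\vartheta\cdot\phi(y)-\Psi(\vartheta)$. Let $\theta_k$ be the natural parameter of regime $k$, and put
$$F_k=\nabla^2\Psi(\theta_k),\qquad \xi_i=F_k^{-1/2}(\phi(y_i)-\mu_k)\quad(i\in R_k).$$
The $\xi_i$ are centred and sub-exponential, with identity covariance. By Bernstein's inequality and a union bound, the event
$$\mathcal E:\quad\Big|\sum_{i\in I}\xi_i\Big|\le C\big(\sqrt{|I|L}+L\big)\quad\text{for every interval $I$ inside a regime}$$
has probability at least $1-1/N$. Except in Lemma 3, we work on $\mathcal E$. In particular, $|\phi(y_i)|\le CL$.

For a block, let $\bar\phi=n^{-1}\sum_iw_i\phi(y_i)$, with $\bar\phi=0$ if $n=0$.

**Lemma 1.** *After a pass of (1), $f=\ln\mathcal N_\vartheta-p$, where $\mathcal N_\vartheta=\mathcal N(m,\bar\Lambda^{-1})$ and $p$ does not depend on $y$.*

1. *Always $p\ge1/(2\nu_0+2n)$ and $\ln\mathcal N_\vartheta\le CL$, and the outgoing value satisfies $\|\bar\Lambda^{-1}\|\le C(1+|\bar\phi|)$.*
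2. *Suppose that $\bar\phi$ is within $o(1)$ of the convex hull of the $\mu_k$, and that the incoming value satisfies $\|\bar\Lambda^{-1}\|\le a$, where $1\le a=o(n)$. Then $|\nabla\Psi(\vartheta)-\bar\phi|+p\le Ca/n$.*

**Proof:** With $\psi$ the digamma function, the Normal and Wishart moment formulas give
$$p=\tfrac12\operatorname{Tr}(\bar\Lambda\Omega^{-1})+\tfrac12\sum_{l=1}^D\Big[\ln\tfrac\nu2-\psi\big(\tfrac{\nu+1-l}2\big)\Big].$$
Since $\psi$ increases and $\ln x-1/x\le\psi(x)\le\ln x-1/(2x)$, the second term is at least $D/(2\nu)$, and it is $O(1/\nu)$ for large $\nu$. The bound on $\ln\mathcal N_\vartheta$ follows from $\bar\Lambda\preceq\nu V_0$.

Let $\bar y$ and $\hat\Sigma$ be the weighted mean and covariance. Then $\bar y-m=\beta\Omega^{-1}\bar y$ and
$$\nu\bar\Lambda^{-1}=V_0^{-1}+n\big[\hat\Sigma+(\bar y-m)(\bar y-m)^\top+\Omega^{-1}\big].$$
The bound $\|\Omega^{-1}\|\le1/\beta$ completes part 1. In part 2, $\hat\Sigma$ stays in a compact set of positive definite matrices and $\|\Omega^{-1}\|\le a/n$. Hence $m-\bar y$, $\bar\Lambda^{-1}-\hat\Sigma$ and $p$ are $O(a/n)$. □

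For $i\in R_k$ we have the exact identity
$$f(y_i)-\ln\mathcal N_{\theta_k}(y_i)=v\cdot\xi_i-\kappa-p,\qquad v=F_k^{1/2}(\vartheta-\theta_k),\quad\kappa=\mathrm{KL}(\mathcal N_{\theta_k}\|\mathcal N_\vartheta).\tag{3}$$
We say that $v$ and $\kappa$ are taken *relative to regime $k$*. For a pure block, the default is its own regime. The function $\kappa$ is convex in $v$ and equals $|v|^2/2+O(|v|^3)$ near zero. Therefore
$$|v|\le C(\sqrt\kappa+\kappa).\tag{4}$$

The induction below gives $\bar\phi=\mu_k+o(1)$ for every pure block at every iteration. By part 1, we may thus take $a=C$ for pure blocks and $a=CL$ for junction blocks. For a pure block, part 2 yields
$$v=\bar\xi+O(|\bar\xi|^2+1/n),\qquad p\le C/n,\qquad\text{where }\bar\xi=F_k^{-1/2}(\bar\phi-\mu_k).\tag{5}$$

**Lemma 2.** *For every block score and every interval $I\subseteq R_k$, with $\kappa$ relative to regime $k$,*
$$\sum_{i\in I}\big(f-\ln\mathcal N_{\theta_k}\big)(y_i)\le CL^2-|I|\big(p+\tfrac12\min(\kappa,1)\big).$$

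**Proof:** If $|I|\ge C_1L$ with $C_1$ large, then (4) and $\mathcal E$ give $|v\cdot\sum_I\xi_i|\le|I|\kappa/2+CL$, and we apply (3). For shorter intervals, use $\ln\mathcal N_\vartheta(y_i)-\ln\mathcal N_{\theta_k}(y_i)\le CL$. □

### C.2 Barriers

Each regime carries two walks, which read its noise from the two ends:
$$S_k^+(x)=\sum_{i=1}^x\xi_{T_{k-1}+i},\qquad S_k^-(x)=\sum_{i=1}^x\xi_{T_k+1-i},\qquad0\le x\le|R_k|.$$
Choose orthogonal unit vectors $e_k^+,e_k^-$ such that, whenever the neighbouring regime exists,
$$e_k^+\cdot F_k^{-1/2}(\mu_{k-1}-\mu_k)>0,\qquad e_k^-\cdot F_k^{-1/2}(\mu_{k+1}-\mu_k)>0.\tag{6}$$
This is possible because $d\ge2$. In a plane containing the two jump vectors, take the directions at angles $\pm\pi/4$ from their bisector.

A power of two $h$ is a *barrier* if, for all $k$, both signs and all $0\le x\le|R_k|$,
$$\Big|S_k^\pm(x)-Ae_k^\pm\frac{x\wedge h}{\sqrt h}\Big|\le\eta\Big(\sqrt h+\frac x{\sqrt h}\Big).\tag{7}$$
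This is a property of the data alone.

**Lemma 3.** *For every $A,\eta>0$ there are $C,\gamma_0>0$ such that, for $1\le h_1\le h_2\le N$, the interval $[h_1,h_2]$ contains a barrier with probability at least $1-C(h_1/h_2)^{\gamma_0}$.*

**Proof:** First consider one walk $S$ with direction $e$. For $h=2^j$ put
$$\Phi_j(x)=Ae\,\frac{x\wedge h}{\sqrt h},\qquad\|S\|_j=\sup_x\frac{|S(x)|}{\sqrt h+x/\sqrt h}.$$

**1) One scale.** An infinite i.i.d. walk satisfies $\mathbb P(\|S-\Phi_j\|_j\le\eta/4)\ge c_0>0$ for all $j\ge j_0$. To see this, fix a large integer $R$. By the Hájek–Rényi inequality,
$$\mathbb P\Big(\sup_{x>Rh}\frac{|S(x)-S(Rh)|}{x/\sqrt h}>\frac\eta8\Big)\le\frac{64d}{\eta^2R}\le\frac12 .$$
The event $\max_{x\le Rh}|S(x)-\Phi_j(x)|\le\eta\sqrt h/8$ is independent of this one. Its probability is bounded below for large $h$, by Donsker's theorem and the full support of Wiener measure.

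**2) Truncation.** Let $2^{i/2}Y_i$ be the largest norm of a partial sum of the increments with indices in $[2^i,2^{i+1})$. The $Y_i$ are independent, and Doob's inequality gives $\sup_i\mathbb Ee^{cY_i}<\infty$. Let $S^{(j)}$ retain only the groups of increments with $|i-j|<\ell$. Then
$$\|S-S^{(j)}\|_j\le Z_j:=\sum_{|i-j|\ge\ell}2^{-|i-j|/2}Y_i,\qquad\mathbb EZ_j\le C2^{-\ell/2}.$$
For large $\ell$, it follows that $\mathbb P(\|S^{(j)}-\Phi_j\|_j\le\eta/2)\ge c_0/2$.

Let $E_j$ be the event that this last bound holds for all $2K+2$ walks. If $2^{j+\ell}\le\lambda N/2$, the truncated walks use disjoint observations. Hence $\mathbb P(E_j)\ge c_1:=(c_0/2)^{2K+2}$, and $c_1$ does not depend on $\ell$.

**3) Many scales.** Among the $j\ge j_0$ with $2^j\in[h_1,h_2]$ and $2^{j+\ell}\le\lambda N/2$, let $\mathcal J$ consist of every $2\ell$-th one. Then $|\mathcal J|\ge\log_2(h_2/h_1)/(2\ell)-C$. The events $E_j$, $j\in\mathcal J$, are independent. At least $c_1|\mathcal J|/2$ of them occur, except with probability $e^{-c_1|\mathcal J|/8}$.

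For each walk, $\sum_{j\in\mathcal J}Z_j=2^{-\ell/2}\sum_ia_iY_i$, where $0\le a_i\le C$ and $\sum_ia_i\le C|\mathcal J|$ with absolute constants. Independence and Jensen's inequality give $\mathbb E\exp(c\sum_ia_iY_i)\le e^{C|\mathcal J|}$. Thus, except with probability $e^{-|\mathcal J|}$,
$$\sum_{j\in\mathcal J}Z_j\le C2^{-\ell/2}|\mathcal J|,$$
with $C$ independent of $\ell$. Fix $\ell$ so large that these bounds leave fewer than $c_1|\mathcal J|/2$ indices at which some walk has $Z_j>\eta/2$. Some $j$ then satisfies $E_j$ and has $Z_j\le\eta/2$ for every walk. For this $j$, $2^j$ is a barrier. □

From now on, suppose that there are two barriers
$$h\in[\sqrt\varepsilon\,b,\ \eta b/A],\qquad g\in[b^{1/16},\ b^{1/8}].\tag{8}$$
The first will keep pure blocks long, and the second will keep junction blocks short. Put $r=L^3$ and $r'=gL^3$. Since $g\ge L^9$ and $h\ge\sqrt b\ge g^4$,
$$rL=o(\sqrt g),\qquad r'L=o(\sqrt h).\tag{9}$$

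### C.3 The Parameter Step

Let $(\alpha_k,\omega_k]$ be the union of the pure blocks of regime $k$ in a configuration $t$. Define
$$G=\{t:\ \alpha_k-T_{k-1}\in[-r,r']\text{ and }T_k-\omega_k\in[-r,r']\text{ for all }k\}.$$
This event does not involve the redundant coordinates. Call $Q$ *trapped* if it has the following properties.

- **(Q1)** $Q(G^c)\le N^{-4}$.
- **(Q2)** For each redundant $\sigma_k$, each of $\sigma_k-T_{k-1}$ and $T_k-\sigma_k$ is at least $h/20$ with probability at least $1/2$.
- **(Q3)** For each junction block at $T_k$, both $(\alpha_{k+1}-T_k)_+$ and $(T_k-\omega_k)_+$ have second moment at most $25g^2$.

In a regime with two pure blocks, give them the indices $1$ and $2$ from left to right, and put
$$U^+(x)=\sum_{i=1}^x(f_1-f_2)(y_{T_{k-1}+i}),\qquad U^-(x)=\sum_{i=1}^x(f_2-f_1)(y_{T_k+1-i}).$$

**Lemma 4.** *From an admissible start or a trapped $Q$, the parameter step produces scores with the following properties.*

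- **(S1)** *Every pure block has $|v|^2+p\le CL/h$. Every regime has a pure block with $|v|^2+p\le CL/N$.*
- **(S2)** *In a regime with two pure blocks, both have $n\ge h/50$, $\sqrt h|v|\le2A$ and $hp\le C$. Moreover, $U^\pm(x)\le U^\pm(x')+1/4$ for $0\le x\le x'\le h$.*
- **(S3)** *Every junction block has $\kappa+p\ge c/g$ relative to every regime, and $\kappa+p\ge6/g$ relative to the two adjacent regimes.*

**Proof:** We discuss three cases.

**1) Pure blocks, with $Q$ trapped.** The contribution of $G^c$ to any weighted sum is negligible. On $G$, a regime's only pure block differs from the regime in $O(r')$ observations. In that case (S1) follows from $\mathcal E$, (5) and (9).

Suppose there are two pure blocks. Let $X$ be $\sigma_k-T_{k-1}$, clipped to $[0,|R_k|]$. On $G$, block 1 differs from the first $X$ observations of $R_k$ in $O(r')$ places. Hence
$$n_1=\mathbb E_QX+o(h),\qquad n_1\bar\xi_1=\mathbb E_QS_k^+(X)+o(\sqrt h).\tag{10}$$
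By (Q2), $\mathbb E_Q(X\wedge h)\ge h/40$. Put $\rho_1=\mathbb E_Q(X\wedge h)/\mathbb E_QX\in(0,1]$. Taking expectations in (7) and using (5), we obtain
$$\sqrt h\,v_1=\rho_1Ae_k^++O(\eta),\qquad hp_1\le C\rho_1,\qquad h\kappa_1=\tfrac12\rho_1^2A^2+O(A\eta).$$
The same statements hold for block 2, with $e_k^-$ and some $\rho_2\in(0,1]$. The larger block has $n\ge\lambda N/3$, so $\mathcal E$ gives $|v|^2+p\le CL/N$ for it. This proves (S1) and the first part of (S2).

For $0\le x\le h$, combine (3), (7) and $e_k^+\perp e_k^-$:
$$U^+(x)=\frac xh\Big[\rho_1A^2-\tfrac12\rho_1^2A^2-hp_1+h\kappa_2+hp_2\Big]+O(A\eta).$$
The bracket is at least $\rho_1(A^2/2-C)$, which is nonnegative for large $A$. The gain and the penalty carry the same factor $\rho_1$, so this holds however long the block is. Taking $\eta$ small proves (S2) for $U^+$. The argument for $U^-$ is symmetric.

**2) Junction blocks, with $Q$ trapped.** Put $X=(\alpha_{k+1}-T_k)_+$ and $X'=(T_k-\omega_k)_+$. Then $n\le\mathbb E_Q(X+X')\le10g$, so $p\ge c/g$ by Lemma 1. If $n\le g/13$, the same lemma gives $p\ge6/g$, and we are done.

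Suppose $n>g/13$. On $G$, the block differs from $(T_k-X',T_k+X]$ in at most $r$ observations. By $\mathcal E$, $\bar\phi$ is within $o(1)$ of the segment $[\mu_k,\mu_{k+1}]$. Apply (6) and $\mathcal E$ to the left of $T_k$, and the barrier $g$ to its right:
$$n\,e_{k+1}^+\cdot F_{k+1}^{-1/2}(\bar\phi-\mu_{k+1})\ge c\,\mathbb E_QX'+\frac{A\,\mathbb E_Q(X\wedge g)}{\sqrt g}-6\eta\sqrt g-O(rL).$$
Either $\mathbb E_QX'\ge g/26$ or $\mathbb E_QX\ge g/26$. In the second case, the inequality $z\le\sqrt{z\wedge1}\,(1+z)$ with $z=X/g$, Cauchy–Schwarz and (Q3) give $\mathbb E_Q(X\wedge g)\ge g/156^2$.

In both cases the right side of the display is at least $cA\sqrt g$ for large $A$. Thus $|\bar\phi-\mu_{k+1}|\ge cA/\sqrt g$. By Lemma 1, $\nabla\Psi(\vartheta)=\bar\phi+O(L/g)$, and $\vartheta$ lies in a fixed compact set. Hence $g\kappa\ge cA^2\ge6$ relative to regime $k+1$. Regime $k$ is symmetric.

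**3) An admissible start.** Pure blocks have $n\ge b\ge h$. By A3, the longest pure block in each regime has $n\ge cN$. So (S1) follows from $\mathcal E$ and (5). For junction blocks, A3, $\mathcal E$ and Lemma 1 give $\kappa\ge c$ relative to every regime, which proves (S3).

Block 1 has the form $T_{k-1}+(x_1,x_2]$ with $x_1\le n_1/\lambda$. By (7) and (8),
$$\sqrt h\,|\bar\xi_1|\le\frac{Ah+\eta(2h+x_1+x_2)}{n_1}\le C\eta,\qquad hp_1\le C\eta .$$
The same bounds hold for block 2. Therefore $U^\pm=O(A\eta)$ on $[0,h]$, which proves (S2). □

### C.4 The Location Step

**Lemma 5.** *If the scores satisfy (S1)–(S3), then $Q\propto\pi e^H$ is trapped. Moreover, for $0\le x\le h/2$,*
$$\max\big\{Q(\sigma_k-T_{k-1}\le x),\ Q(T_k-\sigma_k\le x)\big\}\le\frac{6(x+r+1)}h+N^{-4}.\tag{11}$$

**Proof:** Subtract the true log-likelihood from $H$. This does not change $Q$.

**1) Property (Q1).** Give each regime entirely to the accurate block in (S1), and leave all other blocks empty. This configuration has $H\ge-CL$ and prior probability at least $(N+1)^{-M}$.

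Any configuration cuts the data into boundedly many intersections of a block with a regime. A pure block has $\kappa\ge c$ relative to every other regime. By Lemma 2 and (S3), $H\le CL^2-cL^3$ whenever a pure block has more than $r/2$ observations outside its regime, or a junction block has more than $r'/2$ observations. Such configurations have total $Q$-probability at most $N^{-4}$.

In every remaining configuration, $(\alpha_k,\omega_k]$ covers all but $o(N)$ points of $R_k$ and contains at most $r$ points outside it. This gives the lower bounds in $G$. The gaps $(\omega_k,\alpha_{k+1}]$ have length at most $r'/2$, which gives the upper bounds.

**2) Property (Q2) and inequality (11).** Condition on all coordinates except $\sigma_k$, with values in $G$. Then $x=\sigma_k-T_{k-1}$ ranges over an interval that starts in $[-r,r']$ and contains $(h/2,h]$.

The weight of $x$ is proportional to $e^{U^+(x)}$ times a prior factor. Here $U^+$ is extended to negative $x$ as a signed sum. By (S1) and (9), $U^+=o(1)$ on $[-r,0]$. In the last regime $\sigma_k=t_M$, and the prior factor is constant. In other regimes the factor is $1/(N-\sigma_k+1)$. It varies by a factor of at most $2$ over the possible positions within $h$ of a given end, because $h\le\lambda N/2$.

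By (S2), every position $x\le h/2$ therefore has at most $2e^{1/4+o(1)}\le3$ times the weight of each of the $h/2$ positions in $(h/2,h]$. Its conditional probability is at most $6/h$. Summing proves (11), and the other end is treated in the same way. Taking $x=h/20$ gives (Q2).

**3) Property (Q3).** Consider a junction block at $T_k$. Condition on $G$, on all coordinates except $\alpha_{k+1}$, and on $x=\alpha_{k+1}-T_k\ge g$. Then $x$ ranges over an interval $[g,x_1]$ with $x_1\le r'$. Put $z=x/g$.

Take the junction block's $v$ and $\kappa$ relative to regime $k+1$, and put $\Gamma=g(\kappa+p)\ge6$. By (4), $\sqrt g|v|\le C\Gamma$. By (7), $|S_{k+1}^+(x)/\sqrt g-Ae_{k+1}^+|\le2\eta z$. The prior and the adjacent pure block change the log-weight by only $o(1)$ over this range, by (S1), $\mathcal E$ and (9). For small $\eta$, the log-weight of $x$ is thus
$$\text{const}-\Gamma z+\mathrm{err}(z),\qquad|\mathrm{err}(z)|\le\Gamma z/2.$$

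Extend the weights beyond $x_1$ with $\mathrm{err}=0$. This can only increase upper tail probabilities. Summing geometric series gives, for $u\ge3$,
$$Q(z\ge u\mid\cdots)\le e^{-\Gamma(u-3)/2}\,\frac{1-e^{-3\Gamma/(2g)}}{1-e^{-\Gamma/(2g)}}\le3e^{-3(u-3)}.$$
The conditional second moment of $(z-3)_+$ is at most $2/3$, so that of $z$ is at most $16$. Removing the conditioning gives $\mathbb E_Q(\alpha_{k+1}-T_k)_+^2\le16g^2+N^{-2}\le25g^2$. The other side is symmetric. □

**Completion of the proof of Theorem 1.** By enlarging $C$, we may assume that $\varepsilon$ is smaller than a fixed constant. By Lemma 3, the event $\mathcal E$ holds and both barriers (8) exist, except with probability at most
$$N^{-1}+C\varepsilon^{\gamma_0/2}+Cb^{-\gamma_0/16}\le C\varepsilon^\gamma,\qquad\gamma=\min(\gamma_0/16,1/4).$$
This event does not depend on the start. On it, Lemmas 4 and 5 show by induction that every $Q^{(s)}$, $s\ge1$, is trapped.

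Apply (11) with $x=\varepsilon b$. Since $h\ge\sqrt\varepsilon\,b\ge\sqrt b$, $r\le b^{1/4}$ and $1/b\le\varepsilon$, its right side is at most $C\varepsilon^{1/4}$. The last assertion of the theorem follows from (Q1), because $r'\le b^{1/4}$. □

## D Proofs of Corollaries 1 and 2

Fix a small $\varepsilon$ and work on the event used above. Its probability can be made arbitrarily close to one. Constants may now depend on $\varepsilon$, $A$ and $\eta$. Since $h\ge cN$, (S2) shows that the two blocks beside a redundant point always satisfy
$$n\ge cN,\qquad\sqrt N|v|+N(\kappa+p)\le C.\tag{12}$$
Together with (7), this bounds $|U^+|$ by a constant over the entire range of $\sigma_k$ on $G$.

**Proof of Corollary 1.** Suppose that the first assertion fails with probability bounded below along a subsequence. For small $\varepsilon$, it then also fails on our event with probability bounded below. Passing to a further subsequence, fix the regime $k$ and let all ratios $T_l/N$ converge.

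By Donsker's theorem and the Skorokhod representation, couple the data sets so that $S_k^+(\lfloor x|R_k|\rfloor)/\sqrt{|R_k|}$ converges uniformly, almost surely, to a standard Brownian motion $B(x)$ in $\mathbb R^d$. Put $B^\circ(x)=B(x)-xB(1)$. With positive probability, failure on our event occurs for infinitely many $N$. Fix such an outcome.

By (3) and (12), along a further subsequence the function $U^+(\lfloor x|R_k|\rfloor)$ converges uniformly at each of the two offending iterations. Write the two limits as
$$\Theta\cdot B^\circ(x)-\Gamma x\qquad\text{and}\qquad\Theta'\cdot B^\circ(x)-\Gamma'x.$$
The rescaled prior factor converges to a deterministic, smooth, positive function $\chi$ on $[0,1]$.

Conditionally on the other coordinates in $G$, the normalizing constant for $\sigma_k$ is the same up to a factor $1+o(1)$, because $r'=o(N)$. So the marginal mass function at the first iteration is asymptotically proportional to $\chi(x)e^{\Theta\cdot B^\circ(x)-\Gamma x}$. This holds at positions more than $r'$ inside the regime, and the same expression is an upper bound near the ends. Positions more than $r$ outside the regime have mass at most $N^{-4}$ and cannot be modes. The limit function must therefore attain its maximum at $0$ or $1$.

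Almost surely, the limit points of $B(x)/\sqrt{2x\ln\ln(1/x)}$ as $x\downarrow0$ fill the unit ball ([11] and time inversion). The same holds for the reversed motion at $1$. Hence a maximum at an endpoint forces $\Theta=0$. Likewise $\Theta'=0$.

Let $X$ have density proportional to $\chi(x)e^{-\Gamma x}$, and take expectations over $X$ only. By (5) and (10),
$$\Theta'=\frac{\mathbb EB(X)}{\mathbb EX}-\frac{B(1)-\mathbb EB(X)}{1-\mathbb EX}=\frac{\mathbb EB^\circ(X)}{\mathbb EX\,(1-\mathbb EX)}.$$
Thus the smooth curve $\Xi(\Gamma)=\int_0^1B^\circ(x)\chi(x)e^{-\Gamma x}dx$ in $\mathbb R^d$ has a zero.

This has probability zero, by a standard covering argument. On a compact range of $\Gamma$, the Gaussian vectors $\Xi(\Gamma)$ have uniformly bounded densities. If $|\Xi'|\le C$ on that range, a zero forces $|\Xi|\le C\delta$ at one of $O(1/\delta)$ grid points. This event has probability $O(\delta^{d-1})$, which tends to zero because $d\ge2$. We have reached a contradiction.

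For the last assertion, take $a_N=\sqrt N$. Theorem 1 supplies a mode within $N^{1/4}$ of each true change point, and the $J$ redundant modes are distinct from these and from each other. □

**Proof of Corollary 2.** Let $Z=\sum_t\pi(t)e^{H_s(t)}$, so that
$$\mathcal L(Q^{(s)},q^{(s)})=\ln Z-\sum_j\mathrm{KL}(q_j^{(s)}\|\mathrm{prior}).$$
Let $Z_*$ be the same sum restricted to $G\cap\{\sigma_k=\alpha_k\text{ for all redundant }\sigma_k\}$. On $G$, moving $\sigma_k$ to $\alpha_k$ changes both $e^{H_s}$ and $\pi$ by bounded factors. With (Q1), this gives $Z\le CN^JZ_*$.

Restrict $Q^{(s)}$ to this set, and reset the parameter factors of the $J$ emptied blocks to the prior. By (1) and (12), each of the $d$ coordinates of a discarded factor has variance at most $C/N$, and its expected log prior density is bounded. The Gaussian bound on entropy shows that its KL term was at least $(d/2)\ln N-C$.

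The ELBO therefore rises by at least $J(d/2-1)\ln N-C$. Finally, $d/2-1=(D-1)(D+4)/4$. □

## E Proof of Theorem 2

We may assume that $\delta$ is small. We choose $A$ large afterwards, and the constants $C$ below do not depend on $A$ or $\delta$. Let $j(i)$ be the initial block containing $i$, and fix a unit vector $e$. Consider the event that $\mathcal E$ holds and that, for every interval $I$ inside a regime,
$$\Big|\sum_{i\in I}\Big(\xi_i-\frac{A\,j(i)\,e}{\sqrt N}\Big)\Big|\le\frac{\sqrt N}A.\tag{13}$$
The rescaled target paths form a compact family. By Donsker's theorem and the full support of Wiener measure, this event has probability at least some $c>0$ for large $N$.

Call $t_j$ an *anchor* if $\tau_j$ is a true change point. We prove the conclusion by induction, together with the statement that all anchors lie within $L^3$ of their initial values with probability at least $1-N^{-4}$. Both statements hold for $Q^{(0)}$.

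Suppose that they hold before iteration $s$. By (5) and (13), the scores in each of $H_1,\dots,H_s$ satisfy
$$\sqrt N\,v_j=A\big(je+O(\delta)\big),\qquad Np_j\le C.\tag{14}$$
By (2), $Q^{(s)}\propto\pi\exp(\sum_{l\le s}\zeta^{s-l}H_l)$, with $0^0=1$. The total weight is $W=\sum_{l\le s}\zeta^{s-l}\ge1$.

**1) Anchors.** If an anchor moves by more than $L^3$, at least $L^3$ observations fall in blocks of other regimes. Lemma 2 and (14) give $H_l(t)-H_l(\tau)\le CL^2-cL^3$ for every $l\le s$. These configurations have total probability at most $(N+1)^Me^{-W(cL^3-CL^2)}\le N^{-4}$.

**2) The other coordinates.** Condition on anchors within $L^3$ of their initial values, and let $\tau'$ be $\tau$ with these anchors substituted. Suppose that an interval $I$ inside initial block $j$ is reassigned to a block $j'\ne j$ of the same regime. By (3), (13) and (14), this changes $H_l$ by
$$\frac{|I|}N\Big[-\tfrac12A^2(j-j')^2+O(\delta A^2+1)\Big]+O(1).$$
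The $O(L^3)$ observations between the anchors and the true change points contribute $o(1)$.

Put $\Delta=\max_j|t_j-\tau'_j|/N$. The fraction of reassigned observations lies between $\Delta$ and $M\Delta$. For small $\delta$ and large $A$, therefore,
$$-CA^2\Delta-C\le H_l(t)-H_l(\tau')\le-A^2\Delta/4+C.$$
The conditional prior probability of $\{\Delta\le A^{-2}\}$ is at least $A^{-2M}/C$. Indeed, the conditional prior factorizes over regimes. It has bounded density ratios in each regime but the last, where it is the original uniform chain. Hence
$$Q^{(s)}(\Delta>\delta\mid\text{anchors})\le CA^{2M}e^{-W(A^2\delta/4-C)}\le\delta/2$$
for large $A$, uniformly in $W\ge1$. This completes the induction. □

## F Simulation Settings and Scope

The numerical demonstration in [1, Appendix D.2] uses five equal regimes and ten equal initial blocks. This start satisfies A3 with $J=5$. If ten counts the cuts instead, there are eleven blocks, of which four are junction blocks, and A3 holds with $J=2$. Theorem 1 and Corollary 1 apply to either design with fixed transition matrices as $N\to\infty$. Our constants are not explicit, so we make no claim about the sample sizes simulated there.

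The proof of Theorem 1 uses the penalty $p$ only through the bounds in Lemma 1. The theorem therefore remains true if $p$ is multiplied by any constant larger than one.

For three or more pure blocks in a regime, and for learned transition matrices, we prove only the positive failure probability of Theorem 2. Whether that probability tends to one remains open. Mini-batch and kernel variants are not covered.
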